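# Side-Information with Memory: The Minimax Regret of Channel Selection in Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter that measures interference or channel gain, and knows its mean, can use the measurement as a control variate to learn the best channel faster. Existing guarantees assume independence across slots, although interference and fading persist in time. We determine the value of side-information with memory. The rewards are arbitrary and may react to the learner. Let $\sigma$ be the size of the part of the reward that the side-information leaves unexplained, and let $\varphi(n)$ bound how well the side-information can be predicted $n$ slots ahead. For $K$ channels, every profile $\varphi$ and all horizons beyond about $K/\sigma^4$, we find the minimax regret up to universal constants. One algorithm attains it without knowing the correlation or the regression coefficients. Stronger correlation drives the coefficient of $\sqrt T$ to zero if and only if $\sum_n\varphi(n)/\sqrt n<\infty$. Otherwise no correlation short of a perfect one improves the long-run worst-case regret by more than a constant factor.

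## I. Introduction

The rate of a wireless link depends on channel gain, interference and noise, and the transmitter can often measure some of these. Hanawal and Darak [1] treat such a measurement $W$, with known mean $\omega$, as side-information in a multi-armed bandit. They replace the reward $X$ by $X-\beta(W-\omega)$, with $\beta$ estimated from data. For independent Gaussian samples with correlation $\rho$, their regret bound carries the factor $1-\rho^2$. They leave open finite-time guarantees for general distributions and the cost of an inexact mean.

Their applications raise a further question. Fading lasts for a coherence time, primary users stay active for many slots, and aeronautical interference follows the motion of aircraft. How much of the gain survives?

Memory does no harm to a learner that ignores side-information, since adversarial algorithms have regret $O(\sqrt{KT})$ on any rewards [2], [3]. A learner that uses a control variate, however, is paid $X$ while it learns from $X-\beta(W-\omega)$. The difference averages out on a fixed channel with a fixed $\beta$. It need not average out when both are chosen from past data that predict $W$.

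The cost turns out to be governed by the sum
$$S_\sigma(x)=\sum_{1\le n\le x}\frac{\min\{\sigma,\varphi(n)\}}{\sqrt n},\tag{1}$$
where $\sigma^2$ plays the role of $(1-\rho^2)\operatorname{Var}(X)$. For two channels, the minimax regret is of order $\sqrt T\min\{1,\sigma+S_\sigma(T)\}$. Our contributions are the following.

- In Section III we give Mirror Descent with Side-Information (MDwSI). It learns the control variates from bandit feedback, and its guarantee does not depend on their dimension.
- In Section IV we run MDwSI within groups of channels and compare the groups by their raw rewards. This gives the optimal dependence on $K$ without knowledge of $\sigma$ (Theorem 1).
- In Section V we prove a matching lower bound for every profile (Theorem 2). It holds already for stationary environments with independent channels and i.i.d. rewards.
- In Section VI we evaluate the rate for several interference models and for inexact means.

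### A. Related Work

Bandits with control variates were introduced in [4] and applied to networks in [1]. Later work treats parameterized rewards [5] and missing side-information [6]. Ji et al. [7] obtain the optimal asymptotic constant for Gaussian arms with an estimated mean, and treat non-Gaussian rewards in batches. These works assume fresh noise in each round. We know of no earlier regret characterization for control variates with memory.

Dependent data in online learning are usually handled by a delay or blocking at one time scale [8], [9]. For example, the bound of [9] for linear bandits with noise mixing at rate $n^{-a}$ grows as $T^{(3+a)/(2+2a)}$, which exceeds $\sqrt T$ for every $a$. Our model is different: only the measured quantity has to forget its past. Our threshold has the form of the classical conditions for martingale approximation [10], [11].

We use several known tools. Predicted rewards and second-order penalties come from [12], [13], and hybrid regularizers from [14], [15]. Mirror descent with several anchors, retaining its negative terms, is used for delayed games in [16]. Dyadic decompositions of dependent sums appear in [17]. Combining bandit algorithms through bonuses follows [18], [19]. The difficulty specific to our problem is that the learned coefficient, as well as the chosen channel, becomes correlated with future side-information.

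## II. Problem Setup

There are $K\ge2$ channels (arms) and $T\ge K$ slots. In slot $t$ the environment generates a reward $X_{t,i}\in[0,1]$ and a side-information vector $W_{t,i}$ for each arm $i$. The learner selects $I_t$ and then observes only $(X_{t,I_t},W_{t,I_t})$. We subtract the known nominal mean $\omega_i$ from $W_{t,i}$, and assume that the result satisfies $\|W_{t,i}\|\le1$ in Euclidean norm.

Let $\mathcal F_t$ contain everything that has happened by the end of slot $t$, including hidden states and the learner's random draws. Given $\mathcal F_{t-1}$, the draws of the learner and the environment in slot $t$ are independent. The environment may thus react to earlier choices. The regret is
$$\mathfrak R_T=\max_i\ \mathbb E\sum_{t=1}^T\,(X_{t,i}-X_{t,I_t}),$$
which agrees with [1] for i.i.d. rewards.

Let $\Theta=\{(a,\beta):a\in[0,1],\ \|\beta\|\le1\}$, and let $\varphi:\mathbb N\to[0,1]$ be non-increasing. The class $\mathcal C(\sigma,\varphi)$ consists of the environments that satisfy two conditions under every policy.

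**(A1) Correlation.** There are fixed $(a_i^*,\beta_i^*)\in\Theta$ such that $\mathbb E\bar\sigma\le\sigma$, where
$$r_{t,i}=X_{t,i}-a_i^*-\langle\beta_i^*,W_{t,i}\rangle,\qquad \bar\sigma^2=\max_i\frac1T\sum_{t=1}^Tr_{t,i}^2.$$

**(A2) Memory.** For all $i$, $t\ge0$, $n\ge1$ and every interval $I\subseteq\{t+n,\dots,T\}$ of at most $n$ slots,
$$\Big\|\mathbb E\Big[\sum_{s\in I}W_{s,i}\,\Big|\,\mathcal F_t\Big]\Big\|\le n\varphi(n)\quad\text{almost surely}.$$

For stationary ergodic arms whose least-squares coefficients have norm at most one, $\bar\sigma^2$ converges to $\max_i(1-\rho_i^2)\operatorname{Var}(X_{t,i})$. A larger bound on the coefficients is handled by scaling the rewards. Independent slots with exact means give $\varphi=0$. Nothing is assumed about the memory of the residuals.

Let $\mathfrak R_T^*(\sigma,\varphi)$ be the minimax regret over $\mathcal C(\sigma,\varphi)$. For integers $1\le m<K$, put
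$$\ell_m=\lceil\log_2(K/m)\rceil,\qquad M_m(\sigma)=\sqrt{T\ell_m}\;S_\sigma(T/\ell_m),$$
and put $M_K=0$. We will show that the minimax regret is of order
$$\Gamma(\sigma)=\sigma\sqrt{KT}+\min_{1\le m\le K}\Big\{\sqrt{(m-1)T}+M_m(\sigma)\Big\}.\tag{2}$$
The function $\Gamma$ is continuous, concave and strictly increasing, with $\Gamma(0)=0$. Throughout, $c$ and $C$ denote positive universal constants, and
$$h=3\ln T,\qquad\sigma_0=\max\{(2Kh/T)^{1/4},\ (Kh^6/T)^{1/2}\}.$$
We assume that $T$ is large enough that $\sigma_0\le1$.

## III. Algorithm for Known Correlation

MDwSI manages a set of $k\ge2$ arms. It splits time into batches of $d$ slots and proposes one distribution $p_b$ throughout batch $b$. We write $b(t)$ for the batch of slot $t$.

We allow the feedback to be thinned by a factor $\nu\ge1$. Given $\mathcal F_{t-1}$ and $(X_t,W_t)$, the pair $(X_{t,i},W_{t,i})$ is *reported* with probability $\pi_{b,i}=p_{b,i}/\nu$. Let $O_{t,i}$ indicate a report. Ordinary bandit feedback is the case $\nu=1$.

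The other inputs are $\sigma$ and a number $\ell\ge1$ with $\ln k\le\ell\le h$. Set
$$\Lambda=\sigma^2T,\qquad d=\min\{n:\varphi(n)\le\sigma\}.$$
We call the inputs *admissible* if $dh\le\Lambda$ and $d\ell\le T$.

**Estimating the control variate.** For $\theta=(a,\beta)$, define
$$L_{b,i}(\theta)=\sum_{t:\,b(t)=b}\frac{O_{t,i}\,(X_{t,i}-a-\langle\beta,W_{t,i}\rangle)^2}{\pi_{b,i}+h/\Lambda},\qquad F_{b,i}(\theta)=\Lambda\|\theta\|^2+\sum_{b'\le b}L_{b',i}(\theta).$$
Batch $b$ uses $\theta_{b,i}=(a_{b,i},\beta_{b,i})=\arg\min_\Theta F_{b-2,i}$, so $\theta_{b,i}=0$ for $b\le2$. For $t$ in batch $b$, put
$$e_{t,i}=X_{t,i}-a_{b,i}-\langle\beta_{b,i},W_{t,i}\rangle\in[-2,2].$$
The statistics of the batch are
$$Z_{b,i}=\sum_{t:\,b(t)=b}O_{t,i}e_{t,i},\qquad \xi_{b,i}=Z_{b,i}/\pi_{b,i},\qquad Q_{b,i}=L_{b,i}(\theta_{b,i}).$$
For $b\le0$ these are zero and $p_b$ is uniform.

**Time scales.** Let $n_j=2^jd$, and let $J$ be the largest integer with $n_J\le T/\ell$. With $s_{-1}=0$, put
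$$s_j=\sqrt{n_j}\,\varphi(n_j),\qquad c_j=(s_{j-1}+s_j)\sqrt{T/\ell}\qquad(0\le j\le J).$$

**Regularizer.** Let $D$ be the Bregman divergence of
$$\sum_i\big(\gamma p_i\ln p_i-2\alpha\sqrt{p_i}-\lambda\ln p_i\big),\tag{3}$$
where
$$\gamma=64d+\sqrt{d\Lambda/\ell},\qquad\alpha=64\nu\sqrt k+\sqrt{\nu\Lambda},\qquad\lambda=16\nu h.$$
Finally, let $\kappa=8(d/\gamma+\nu\sqrt k/\alpha)$, which is at most $1/4$.

### A. Algorithm: MDwSI

> **MDwSI.** For batches $b=1,2,\dots$:
>
> 1. For each arm, compute $\theta_{b,i}$ and
> $$P_{b,i}=\sum_{j=0}^Jc_j2^{-j}\|\beta_{b,i}-\beta_{b-2^j,i}\|^2,\qquad G_{b,i}=d\,a_{b,i}+\xi_{b-2,i}-4\kappa Q_{b-2,i}-P_{b,i}.$$
> 2. Propose the distribution
> $$p_b=\arg\max_p\Big\{\langle p,G_b\rangle-D(p,p_{b-2})-\sum_{j=0}^Jc_j2^{-j}\,\mathrm{KL}(p\|p_{b-2^j})\Big\}.$$
> 3. After each slot, raise an *alarm* and stop if, for some arm $i$, either of the following holds:
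>    - it has more than $2d\pi_{b,i}+h$ reports in this batch;
>    - $\min_\Theta F_{b,i}$, computed from the reports so far, exceeds $8\Lambda$.

Both $p_b$ and $\theta_b$ use only batches up to $b-2$. The KL terms charge the movement of $p_b$ at each time scale. The penalty $P_{b,i}$ charges arm $i$ for the movement of its coefficient.

### B. Analysis of MDwSI

Consider a run that ends at a stopping time $\tau$, no later than its first alarm. For the analysis we number its slots from $1$ and set $W_t=0$ beyond the horizon. We also continue the recursions after $\tau$ with no further reports. The following lemmas are proved in Appendix A.

**Lemma 1.** For every arm $i$ and lag $l\ge1$,
$$\sum_bQ_{b,i}\le120\Lambda,\qquad\sum_b\|\theta_{b,i}-\theta_{b-l,i}\|^2\le12\,l.$$

**Lemma 2.** Take any $\gamma\ge0$ and $\alpha,\lambda>0$ in (3). For positive distributions $p,p'$, put $A_i=\lambda+\alpha\sqrt{p_i}+\gamma p_i$ and $y_i=\sqrt{p_i'/p_i}-1$. Then $D(p',p)\ge\sum_iA_iy_i^2$, and
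$$(p_i'/p_i-1)\,z\le A_iy_i^2/2+4z^2/A_i\qquad\text{whenever }|z|\le A_i/4.$$
If $p$ is uniform on $k$ points and $u$ is a distribution with all $u_i\ge1/(kT)$, then $D(u,p)\le\gamma\ln k+2\alpha\sqrt k+\lambda k\ln T$.

For a tuple of vectors $z=(z_i)_i$, write $\|z\|_*=\sum_i\|z_i\|$ and $\langle z,W_t\rangle=\sum_i\langle z_i,W_{t,i}\rangle$.

**Lemma 3.** Let $z_b$ be $\mathcal F_{(b-2)d}$-measurable, with $\|z_b\|_*\le2$, and let $z_b=0$ for $b\le2$. Put $V_j=2^{-j}\,\mathbb E\sum_b\|z_b-z_{b-2^j}\|_*^2$. Under (A2),
$$\mathbb E\sum_t\langle z_{b(t)},W_t\rangle\le\sum_{j=0}^Jc_j\,(V_j/4+\ell)+4T\varphi(n_J).$$

The movement charges in the algorithm cancel the terms $V_j$. This gives the following bound, proved in Appendix B.

**Proposition 1.** Assume (A2) and admissible inputs. Start MDwSI after a stopping time $t_0$, and end it at a stopping time $\tau\le T$ no later than its first alarm. Let $p(t)$ be its proposal in slot $t$. For each of its arms $i$,
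$$\mathbb E\Big[\sum_{t_0<t\le\tau}\big(X_{t,i}-\langle p(t),X_t\rangle\big)\Big|\mathcal F_{t_0}\Big]\le C\Big(\sigma\sqrt{(\nu k+\ell)T}+\nu kh^2+\sqrt{T\ell}\,S_\sigma(T/\ell)\Big).$$

Condition (A1) is not needed here. It only determines when alarms occur.

## IV. Unknown Correlation and Many Channels

The cost of memory in Proposition 1 grows with the logarithm of the number of arms. We can reduce it by using side-information only within $m$ groups. Choosing among the groups by raw rewards costs order $\sqrt{(m-1)T}$, whatever the memory. This is the trade-off in (2).

### A. Algorithm: MDwSI-Group

The algorithm runs in stages. A stage with guess $\sigma\ge\sigma_0$ takes a minimizer $m$ in (2). It partitions the arms into $m$ nonempty groups of size at most $\lceil K/m\rceil$, and sets $\ell=\ell_m$ if $m<K$. A group with one arm always proposes that arm. Every other group runs MDwSI, with inputs that Appendix C shows to be admissible.

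Let $\bar l=\lceil\log_4T\rceil$. For $0\le l\le\bar l$, put
$$B_l=C_1\big(2^l\,\Gamma(\sigma)+4^lKh^2\big).$$
Since $k\le2K/m$ and $\ell\le K$, we can fix a universal $C_1\ge2$ such that the bound of Proposition 1 with $\nu=m4^l$ is at most $B_l/2$. Let $D_0$ be the divergence of (3) over the groups, with parameters
$$\gamma_0=0,\qquad\alpha_0=8C_1\Gamma(\sigma)/\sqrt m,\qquad\lambda_0=16C_1Kh^2/m.$$

> **MDwSI-Group, one stage.** Start with the uniform distribution $q$ over the groups, and start each group at level $0$ with $\nu=m$. In each slot $t$:
>
> 1. Set the level of group $g$ to the least $l\ge0$ such that $m4^l\ge1/q_{s,g}$ in all slots $s\le t$ of the stage, capped at $\bar l$.
> 2. If the level has just risen to $l$, set the bonus $v_{t,g}=B_l$ and restart the group's MDwSI with $\nu=m4^l$. Otherwise set $v_{t,g}=0$. At level $\bar l$, the group proposes a fixed arm instead of running MDwSI.
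> 3. Draw $g_t\sim q_t$, and play $I_t$ drawn from that group's proposal. If the group runs MDwSI, report the outcome to it with probability $1/(\nu q_{t,g_t})$.
> 4. Put $U_{t,g}=v_{t,g}-\mathbf 1\{g_t=g\}(1-X_{t,I_t})/q_{t,g}$ and
> $$q_{t+1}=\arg\max_q\{\langle q,U_t\rangle-D_0(q,q_t)\}.$$
> 5. End the stage if any group raises an alarm.

The guesses $\sigma_0,\sigma_1,\dots$ are defined by $\Gamma(\sigma_n)=2^n\Gamma(\sigma_0)$. The last stage is the first one with $\sigma_n\ge2$. If it ends early, the learner plays arbitrarily.

### B. Analysis of MDwSI-Group

The algorithm uses $K$, $T$, the nominal means and $\varphi$. Our main result is proved in Appendix C.

**Theorem 1.** For every $\sigma\ge0$ and every environment in $\mathcal C(\sigma,\varphi)$, MDwSI-Group has
$$\mathfrak R_T\le C\,\Gamma(\max\{\sigma,\sigma_0\}).$$

**Remark 1.** The dimension of the side-information does not appear. One may therefore take $W_{t,i}$ to be a normalized vector of nonlinear functions of the measured interference, provided their means are known.

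**Remark 2.** For $\varphi=0$ and $\sigma\ge\sigma_0$, the bound is $C\sigma\sqrt{KT}$ for arbitrary bounded distributions. A policy that ignores side-information has worst-case regret at least $c\sqrt{KT}$ on the same class, since Bernoulli arms with $W=X-\mathbb EX$ belong to it.

## V. Lower Bound

The next theorem is proved in Appendix D. It applies even to policies that know $\sigma$ and the coefficients $\beta_i^*$.

**Theorem 2.** For every $\sigma\in(0,1]$, every $\varphi$ and every policy, some environment in $\mathcal C(\sigma,\varphi)$ has $\mathfrak R_T\ge c\,\Gamma(\sigma)$. It can be taken to be stationary and non-reactive, with independent arms and i.i.d. rewards.

Together, Theorems 1 and 2 give
$$c\,\Gamma(\sigma)\le\mathfrak R_T^*(\sigma,\varphi)\le C\,\Gamma(\sigma)\qquad\text{for all }\sigma_0\le\sigma\le1.\tag{4}$$

**Corollary 1.** Fix $K$, $\varphi$ and $\sigma\in(0,1]$, and let $S=S_\sigma(\infty)$.

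1. If $\sum_n\varphi(n)/\sqrt n=\infty$, then $\mathfrak R_T^*\ge c\sqrt{KT}$ for all large $T$.
2. If $\sum_n\varphi(n)/\sqrt n<\infty$, then for all large $T$, up to universal constants,
$$\frac{\mathfrak R_T^*}{\sqrt T}\asymp\sigma\sqrt K+\min\Big\{\sqrt K,\ S\sqrt{\ln\Big(e+\frac K{1+S^2}\Big)}\Big\}.$$
The right side tends to zero as $\sigma\to0$.

*Proof.* In the first case $S=\infty$, because $\min\{\sigma,\varphi(n)\}\ge\sigma\varphi(n)$. The minimum in (2) is then eventually attained at $m=K$.

In the second case, that minimum divided by $\sqrt T$ tends to $\min_m\{\sqrt{m-1}+S\sqrt{\ell_m}\}$, where $\ell_K=0$. For the upper estimate, take $m=K$ or $m=\min\{K,1+\lfloor S^2\rfloor\}$.

For the lower estimate, let $x=K/(1+S^2)$ and $m<K$. If $x\le16$, use $\ell_m\ge1$. If $x>16$, then either $m\le K/\sqrt x$ and $\ell_m\ge\frac12\log_2x$, or $\sqrt{m-1}\ge Sx^{1/4}$. Finally, $S\to0$ as $\sigma\to0$ by dominated convergence. ∎

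## VI. Application to Interference Models

The table evaluates (1) for large $T$. Its last column is the order of $S_\sigma(T)$, with constants that may depend on the exponent $a$.

| Side-information | Profile $\varphi(n)$ | $S_\sigma(T)$ |
|---|---|---|
| Coherence time $\tau_c$ | $\mathbf 1\{n\le\tau_c\}$ | $\sigma\sqrt{\tau_c}$ |
| Geometric forgetting | $2^{-\lfloor n/\tau_c\rfloor}$ | $\sigma\sqrt{\tau_c\ln(2/\sigma)}$ |
| All interval sums at most $B$ in norm, $B\ge1$ | $\min\{1,B/n\}$ | $\sqrt{\sigma B}$ |
| Power law, $a>1/2$ | $n^{-a}$ | $\sigma^{1-1/(2a)}$ |
| Power law, $a=1/2$ | $n^{-1/2}$ | $\ln(\sigma^2T)$ |
| Power law, $0<a<1/2$ | $n^{-a}$ | $T^{1/2-a}$ |
| No memory, mean wrong by at most $\varepsilon$ | $\varepsilon$ | $\min\{\sigma,\varepsilon\}\sqrt T$ |

Each resulting rate is optimal for the class with that profile. A more detailed model of the interference may permit a smaller regret.

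**Effect of coherence time.** Under block fading, the full improvement by the factor $\sigma$ survives while $\tau_c$ is at most of order $K/\ln K$. It disappears once $\tau_c$ reaches order $K/\sigma^2$.

**Effect of a regulated interferer.** Suppose a pulsed source, or a reactive jammer, keeps its energy over every interval within $B$ of its declared average. For fixed $K$ and $B$, the regret scales as $(1-\rho^2)^{1/4}\sqrt T$, compared with $(1-\rho^2)^{1/2}\sqrt T$ without memory. Power-law profiles give every exponent between $0$ and $1/2$.

**Effect of an inexact mean.** For $\varphi\equiv\varepsilon$, (4) gives the order $\min\{\sqrt{KT},\ \sigma\sqrt{KT}+\min\{\sigma,\varepsilon\}T\}$. The full gain is kept when the mean is known to accuracy $\sigma\sqrt{K/T}$.

## VII. Conclusions

We determined, up to universal constants, how much correlated side-information reduces the worst-case regret when it has memory and the rewards are arbitrary. Memory enters only through the sum (1), and the correlation need not be known.

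The algorithm does need the horizon and an upper bound $\varphi$ on the memory, and its constants are not optimized. Gap-dependent bounds and the exact rate for $\sigma<\sigma_0$ remain open.

## Appendix A. Proofs of the Lemmas

The run stops at its first alarm, so the number $N_{b,i}$ of reports of arm $i$ in batch $b$ satisfies
$$N_{b,i}\le2(d\pi_{b,i}+h).\tag{5}$$
One report adds at most $4\Lambda/h$ to $F_{b,i}$. Hence $\min_\Theta F_{b,i}\le12\Lambda$ for all $b$.

**Proof of Lemma 1.** Drop the index $i$. Let $\Phi_b=\min_\Theta F_b$, which is attained at $\theta_{b+2}$. For $b'<b$, strong convexity of $F_{b'}$ and nonnegativity of the losses give
$$\Phi_b\ge\Phi_{b'}+\Lambda\|\theta_{b+2}-\theta_{b'+2}\|^2+L_b(\theta_{b+2}).\tag{6}$$
Take $b'=b-l$ and sum over $b$. Since $0\le\Phi_b\le12\Lambda$, the second claim follows.

By (5) and $d\le\Lambda$, the weights in $L_b$ sum to at most $2\Lambda$. Also $\|(1,W)\|^2\le2$, so $\sqrt{L_b}$ is $2\sqrt\Lambda$-Lipschitz. Cauchy–Schwarz and (6) give
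$$Q_b\le\Big(\sqrt{L_b(\theta_{b+2})}+2\sqrt\Lambda\,\|\theta_{b+2}-\theta_b\|\Big)^2\le5(\Phi_b-\Phi_{b-2}).$$
Summing proves the first claim. ∎

**Proof of Lemma 2.** With $x=p_i'/p_i$, coordinate $i$ contributes
$$\gamma p_i(x\ln x-x+1)+\alpha\sqrt{p_i}\,(\sqrt x-1)^2+\lambda(x-1-\ln x)$$
to $D(p',p)$. Both $x\ln x-x+1$ and $x-1-\ln x$ are at least $(\sqrt x-1)^2$. This gives the first claim. Next,
$$(x-1)z=zy_i^2+2zy_i\le A_iy_i^2/4+\big(A_iy_i^2/4+4z^2/A_i\big).$$
At the uniform distribution, the gradient of (3) has equal coordinates. So $D(u,p)$ is the difference of the values of (3), which we bound term by term. ∎

**Proof of Lemma 3.** Let $H_{j,b}$ be the sum of $W_t$ over batches $b+2^j-1,\dots,b+2^{j+1}-2$. Put
$$R_j=2^{-j}\sum_b\langle z_b,H_{j,b}\rangle.$$
We must bound $\mathbb ER_0$. Since $H_{j+1,b}=H_{j,b+2^j}+H_{j,b+2^{j+1}}$,
$$R_j-R_{j+1}=2^{-j-1}\sum_b\big\langle(z_b-z_{b-2^j})+(z_b-z_{b-2^{j+1}}),\,H_{j,b}\big\rangle.$$
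Only $3\le b\le\lceil T/d\rceil$ contribute, which is at most $2T/d$ terms.

The coefficient of $H_{j,b}$ is $\mathcal F_{(b-2)d}$-measurable. The sum $H_{j,b}$ covers at most $n_j$ slots, starting at $(b-2)d+n_j+1$. By (A2), each arm's component of its conditional mean has norm at most $n_j\varphi(n_j)$. Cauchy–Schwarz gives
$$\mathbb E(R_j-R_{j+1})\le\frac{n_j\varphi(n_j)}{2^{j+1}}\sqrt{\frac{2T}d}\Big(\sqrt{2^jV_j}+\sqrt{2^{j+1}V_{j+1}}\Big)\le\sqrt T\,s_j\big(\sqrt{V_j}+\sqrt{V_{j+1}}\big).$$
In the same way, $\|z_b\|_*\le2$ gives $\mathbb ER_J\le4T\varphi(n_J)$. Summing over $j<J$,
$$\mathbb ER_0\le\sum_{j=0}^Jc_j\sqrt{\ell V_j}+4T\varphi(n_J).$$
Finally, $\sqrt{\ell V_j}\le V_j/4+\ell$. ∎

## Appendix B. Proof of Proposition 1

Condition on $\mathcal F_{t_0}$ and shift time so that $t_0=0$. This preserves (A2). Let $u$ mix the point mass at the given arm with the uniform distribution, giving weight $1/T$ to the latter. Comparing with $u$ changes the regret by at most $1$.

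Let $B=\lceil\tau/d\rceil$. In Steps 1–3, sums over $b$ run from $1$ to $B+2$.

**Step 1: Decomposition.** Put
$$z_{b,i}=(u_i-p_{b,i})\,\beta_{b,i}\,\mathbf 1\{b\le B+1\}.$$
Since $\{b\le B+1\}=\{\tau>(b-2)d\}$, this sequence satisfies the conditions of Lemma 3.

Write $X_{t,i}=a_{b,i}+e_{t,i}+\langle\beta_{b,i},W_{t,i}\rangle$. The event $\{t\le\tau\}$ lies in $\mathcal F_{t-1}$, so under the expectation we may replace $e_{t,i}$ by $O_{t,i}e_{t,i}/\pi_{b,i}$. Extending the $a$-terms to the end of batch $B+2$ costs at most $3d$. Extending the $\beta$-terms to the end of batch $B+1$ costs at most $4d$. Therefore
$$\mathbb E\sum_{t\le\tau}\langle u-p_{b(t)},X_t\rangle\le7d+\mathbb E(\mathrm I+\mathrm{II}+\mathrm{III}+\mathrm{IV}),\tag{7}$$
where
$$\mathrm I=\sum_b\langle u-p_b,G_b\rangle,\qquad\mathrm{II}=\sum_b\langle u-p_b,P_b\rangle,$$
$$\mathrm{III}=\sum_b\big[\langle p_b-p_{b-2},\xi_{b-2}\rangle+4\kappa\langle u-p_b,Q_{b-2}\rangle\big],\qquad\mathrm{IV}=\sum_t\langle z_{b(t)},W_t\rangle.$$

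**Step 2: The update.** The logarithmic term in (3) keeps $p_b$ in the interior of the simplex. The first-order condition and the three-point identity give
$$\begin{aligned}\langle u-p_b,G_b\rangle={}&D(u,p_{b-2})-D(u,p_b)-D(p_b,p_{b-2})\\&+\sum_jc_j2^{-j}\big[\mathrm{KL}(u\|p_{b-2^j})-\mathrm{KL}(u\|p_b)-\mathrm{KL}(p_b\|p_{b-2^j})\big].\end{aligned}$$
When we sum over $b$, a difference at lag $l$ telescopes to at most $l$ times the divergence from the uniform distribution $p_0$. Define
$$\mathcal E_j=2^{-j}\,\mathbb E\sum_b\Big[\tfrac12\|p_b-p_{b-2^j}\|_1^2+\sum_ip_{b,i}\|\beta_{b,i}-\beta_{b-2^j,i}\|^2\Big].$$
Lemma 1 gives $\sum_b\langle u,P_b\rangle\le12\sum_jc_j$. With Pinsker's inequality and $\mathrm{KL}(u\|p_0)\le\ell$,
$$\mathbb E\Big[\mathrm I+\mathrm{II}+\sum_bD(p_b,p_{b-2})\Big]\le2D(u,p_0)+\sum_jc_j(\ell+12-\mathcal E_j).\tag{8}$$

**Step 3: The residuals.** Fix an arm and a batch, and drop their indices. Let $p$ be the arm's probability in this batch and $p'$ its probability two batches later. Take $A,y$ as in Lemma 2. By (5),
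$$|\nu Z|\le4(dp+\nu h)\le A/4,\qquad pQ\le4\nu N\le A/2.$$
Since $\xi=\nu Z/p$, Lemma 2 gives
$$(p'-p)\,\xi\le Ay^2/2+4\nu^2Z^2/A.\tag{9}$$

Split $Z=\sum_t(O_t-\pi)e_t+\pi\sum_te_t$, over the slots $t\le\tau$ of the batch. The first sum is a martingale. Conditionally on the start of the batch,
$$\mathbb EZ^2\le2(\pi+d\pi^2)\,\mathbb E\sum_te_t^2=2(1+d\pi)(\pi+h/\Lambda)\,\mathbb EQ\le2(d\pi^2+2\pi+h/\Lambda)\,\mathbb EQ.$$
The last step uses $dh\le\Lambda$. In the three terms, bound $A$ below by $\gamma p$, $\alpha\sqrt p$ and $\lambda$ respectively. Using $2\sqrt p\le\sqrt k\,p+1/\sqrt k$, we obtain
$$\mathbb E[4\nu^2Z^2/A]\le\mathbb E[(\kappa p+\kappa')Q],\qquad\kappa'=\frac{8\nu}{\alpha\sqrt k}+\frac\nu{2\Lambda}.\tag{10}$$

We also have
$$\kappa pQ\le4\kappa p'Q+Ay^2/2.\tag{11}$$
This is immediate if $p'\ge p/4$. Otherwise $y^2\ge1/4$, and $\kappa pQ\le A/8$ because $\kappa\le1/4$.

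Sum (9)–(11) over arms and batches. The terms $4\kappa p'Q$ cancel in $\mathrm{III}$. Lemmas 1 and 2 then give
$$\mathbb E\Big[\mathrm{III}-\sum_bD(p_b,p_{b-2})\Big]\le120\Lambda\,(4\kappa+k\kappa').\tag{12}$$

**Step 4: The side-information.** For $b'<b\le B+1$,
$$\|z_b-z_{b'}\|_*\le\sum_i(u_i+p_{b,i})\|\beta_{b,i}-\beta_{b',i}\|+\|p_b-p_{b'}\|_1.$$
By Jensen's inequality and Cauchy–Schwarz,
$$\|z_b-z_{b'}\|_*^2\le4\Big[\sum_i(u_i+p_{b,i})\|\beta_{b,i}-\beta_{b',i}\|^2+\tfrac12\|p_b-p_{b'}\|_1^2\Big].$$
For $b>B+1$, at most $2^j$ differences at lag $2^j$ are nonzero, and each has norm at most $2$. Lemma 1 thus gives $V_j\le4(13+\mathcal E_j)$. By Lemma 3,
$$\mathbb E\,\mathrm{IV}\le\sum_jc_j(\ell+13+\mathcal E_j)+4T\varphi(n_J).\tag{13}$$

**Step 5: Collecting terms.** Add (8), (12) and (13). The terms $\mathcal E_j$ and $D(p_b,p_{b-2})$ cancel. Insert the parameters, and bound $D(u,p_0)$ by Lemma 2. Since $d\ell\le\Lambda$ implies $d\ell\le\sqrt{d\ell\Lambda}$, (7) bounds the regret by
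$$C\Big(\sqrt{\nu k\Lambda}+\nu kh^2+\sqrt{d\ell\Lambda}+\sqrt{T\ell}\sum_{j=0}^Js_j+T\varphi(n_J)\Big).$$

Let $S=S_\sigma(T/\ell)$. Three estimates finish the proof.

- The terms $n<d$ of (1) give $S\ge\sigma\sqrt{d-1}$. Hence $s_0\le\sigma\sqrt d\le\sigma+S$, and $\sqrt{d\ell\Lambda}\le\sqrt{T\ell}\,(\sigma+S)$.
- For $j\ge1$, the terms $n_{j-1}<n\le n_j$ sum to at least $s_j/2$. Hence $\sum_{j\ge1}s_j\le2S$.
- Since $n_J>T/(2\ell)$, we have $T\varphi(n_J)\le\sqrt{2T\ell}\,s_J$. ∎

## Appendix C. Proof of Theorem 1

**Step 1: Admissibility.** Consider a stage with guess $\sigma\ge\sigma_0$ and minimizer $m<K$. Its groups satisfy $\ln k\le\ell\le h$. Comparison with $m=K$ in (2) gives $\ell\,S_\sigma(T/\ell)^2<K$. With $N=\lfloor T/\ell\rfloor$, it follows that
$$\sigma^2\ell\,\min\{d-1,N\}<K.$$
But $\sigma^2\ell N\ge\sigma^2T/2\ge K$. Hence $d\le N$ and $d\le1+K/\sigma^2$. The definition of $\sigma_0$ now gives $dh\le h+Kh/\sigma^2\le\sigma^2T$.

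**Step 2: One stage.** We show that, conditionally on its start, the stage has expected regret at most $C\Gamma$ against any arm $i$, where $\Gamma=\Gamma(\sigma)$. Note that $Kh^3\le\sigma\sqrt{KT}\le\Gamma$. If $m=1$, the claim follows from Proposition 1. So let $m\ge2$. All sums below run over the slots of the stage.

Let $g$ be the group of $i$, and let $p^g(t)$ be its proposal. A run at level $l$ has conditional expected regret at most $B_l/2$. For $l<\bar l$ this follows from Proposition 1, and is trivial for a one-arm group. For $l=\bar l$ it holds because $B_{\bar l}\ge2T$. Every run after the first begins with the bonus $B_l$. Therefore
$$\mathbb E\sum_t\big(X_{t,i}-\langle p^g(t),X_t\rangle\big)\le\tfrac12B_0+\tfrac12\,\mathbb E\sum_tv_{t,g}.\tag{14}$$

When any group rises to level $l$, its current probability satisfies $q<4/(m4^l)$. Its bonus $v$ then obeys $qv\le(\lambda_0+\alpha_0\sqrt q)/4=A/4$. Each group reaches each level at most once, so
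$$\sum_t\langle q_t,v_t\rangle\le\sum_{l=1}^{\bar l}4^{1-l}B_l\le4C_1(\Gamma+\bar lKh^2)\le C\Gamma.\tag{15}$$

Apply Lemma 2 to each group $g'$, with $z=q_{t,g'}U_{t,g'}$. We have $|z|\le\max\{qv,1\}\le A/4$ and $z^2\le(qv)^2+\mathbf 1\{g_t=g'\}$. Thus
$$\langle q_{t+1}-q_t,U_t\rangle-D_0(q_{t+1},q_t)\le\langle q_t,v_t\rangle+\frac4{\alpha_0\sqrt{q_{t,g_t}}}.$$
The last term has conditional mean at most $4\sqrt m/\alpha_0$.

Let $u$ mix the point mass at $g$ with the uniform distribution, giving weight $1/T$ to the latter. The three-point identity and Lemma 2 give
$$\mathbb E\sum_t\langle u-q_t,U_t\rangle\le2\alpha_0\sqrt m+\lambda_0m\ln T+\mathbb E\sum_t\langle q_t,v_t\rangle+\frac{4T\sqrt m}{\alpha_0}\le C\Gamma.$$
Here we used (15) and $\Gamma^2\ge(m-1)T\ge mT/2$.

Given $\mathcal F_{t-1}$ and $X_t$, the mean of $U_{t,g'}$ is $v_{t,g'}+\langle p^{g'}(t),X_t\rangle-1$. Since $u_g\ge1/2$, another use of (15) yields
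$$\mathbb E\sum_t\big(\langle p^g(t),X_t\rangle-X_{t,I_t}\big)\le C\Gamma-\tfrac12\,\mathbb E\sum_tv_{t,g}.$$
Adding (14) proves the claim.

**Step 3: Alarms.** Let $y_t\in[0,1]$ be adapted, with conditional means $\bar y_t$. Then $\exp\sum_{s\le t}(y_s-2\bar y_s)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-h}$,
$$\sum_{s\le t}y_s\le2\sum_{s\le t}\bar y_s+h\qquad\text{for all }t.$$
We condition on $\mathcal F_{t-1}$ and $(X_t,W_t)$, and apply this to two kinds of sequence:

- $y_t=O_{t,i}$ within a batch;
- $y_t=hO_{t,i}r_{t,i}^2/\big(4\Lambda(\pi_{b(t),i}+h/\Lambda)\big)$ within a run.

Take a union bound over arms and starting slots. All these inequalities hold on an event $\Omega$ with $\mathbb P(\Omega^c)\le2KTe^{-h}\le2/T$.

On $\Omega$, no report count exceeds its limit. Also on $\Omega$, in a stage whose guess is at least $\bar\sigma$,
$$F_{b,i}(a_i^*,\beta_i^*)\le2\Lambda+2T\bar\sigma^2+4\Lambda\le8\Lambda.$$
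Such a stage therefore raises no alarm. This includes the last stage, since $\bar\sigma\le2$.

**Step 4: All stages.** Now let $\sigma$ denote the bound in (A1). By Steps 2 and 3,
$$\mathfrak R_T\le C\,\mathbb E\sum_n\Gamma(\sigma_n)\,\mathbf 1\{\text{stage }n\text{ starts}\}+T\,\mathbb P(\Omega^c).$$
On $\Omega$, stage $n\ge1$ starts only if $\sigma_{n-1}<\bar\sigma$. The geometric sum is then at most $\Gamma(\sigma_0)+4\Gamma(\bar\sigma)$. On $\Omega^c$ it is at most $4\Gamma(2)\le12T$.

Concavity gives $\mathbb E\Gamma(\bar\sigma)\le\Gamma(\sigma)$. As $\Gamma(\sigma_0)\ge1$, the theorem follows. ∎

## Appendix D. Proof of Theorem 2

The main task is to show that, for every $m<K$,
$$\mathfrak R_T^*\ge\tfrac1{4000}\min\{M_m(\sigma),\sqrt{mT}\}.\tag{16}$$
Put $\ell=\ell_m$, $N=\lfloor T/\ell\rfloor$, $S=S_\sigma(N)$ and
$$\delta=\tfrac1{10}\sqrt{\ell/T},\qquad\Delta=\min\big\{\delta S/8,\ \tfrac1{20}\sqrt{m/T}\big\}.$$
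Let $f(n)=\min\{\sigma,\varphi(n)\}$. Define weights $w_n=f(n)-f(n+1)$ for $n<N$, and $w_N=f(N)$.

**Step 1: The environments.** Each arm has Bernoulli rewards $X_{t,i}$ and hidden signs $\zeta_{t,i}\in\{\pm1\}$, all mutually independent. Under $\mathbb P_k$, arm $k$ has $\mathbb EX=\frac12+\Delta$ and $\mathbb E\zeta=\delta$. All other rewards and signs are fair. With $\operatorname{sgn}0=0$, set
$$Y_{t,i}=\eta\sum_{n=1}^Nw_n\operatorname{sgn}(\zeta_{t-n+1,i}+\dots+\zeta_{t,i}),\qquad W_{t,i}=X_{t,i}-\tfrac12-Y_{t,i}.$$
The side-information is thus the reward itself, read through a sensor with drift $Y$.

We choose $\eta\in[0,\frac12]$ so that $\mathbb E_kY_{t,k}=\Delta$. To see that this is possible, let $\Sigma$ be a sum of $n\le N$ signs, and let $\mathbb E_0$ refer to fair signs. A change of measure gives
$$\mathbb E_k\operatorname{sgn}\Sigma=(1-\delta^2)^{n/2}\,\mathbb E_0\sinh\big(|\Sigma|\operatorname{artanh}\delta\big)\ge0.99\,\delta\,\mathbb E_0|\Sigma|\ge\delta\sqrt n/2.$$
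We used $n\delta^2\le0.01$ and $\mathbb E_0|\Sigma|\ge(\mathbb E_0\Sigma^2)^{3/2}(\mathbb E_0\Sigma^4)^{-1/2}\ge\sqrt{n/3}$. Summation by parts gives
$$\sum_nw_n\sqrt n=\sum_{n\le N}f(n)\big(\sqrt n-\sqrt{n-1}\big)\ge S/2.$$
So $\eta=\frac12$ gives a mean of at least $\delta S/8\ge\Delta$, and a suitable $\eta$ exists. It does not depend on $k$.

**Step 2: Membership in the class.** Every $W_{t,i}$ has mean zero. Since $|Y_{t,i}|\le\sigma/2$, it also satisfies $|W_{t,i}|\le1$. With $a_i^*=\mathbb EX_{t,i}$ and $\beta_i^*=1$, the residual is $Y_{t,i}-\mathbb EY_{t,i}$. Its absolute value is at most $\sigma$, so (A1) holds.

Let $s\ge t+n$. The reward $X_{s,i}$ and the windows of length at most $n$ in $Y_{s,i}$ are independent of $\mathcal F_t$. Hence
$$|\mathbb E[W_{s,i}\mid\mathcal F_t]|\le2\eta\sum_{n'>n}w_{n'}\le\varphi(n),$$
and (A2) holds.

**Step 3: Indistinguishability.** We use two auxiliary laws, with $W$ given by the same formula. Under $\mathbb P_0$ everything is fair. Under $\mathbb P_k'$ only the signs of arm $k$ are biased.

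Choose an arm $k$ that is played at most $T/K$ times in expectation under $\mathbb P_0$. Let $E$ be the event that it is played more than $n_0=3T/(2(m+1))$ times. With $x=K/(m+1)\ge1$, Markov's inequality gives $\mathbb P_0(E)\le2/(3x)$.

At most $2T$ signs of arm $k$ are involved, so
$$\mathbb E_0(d\mathbb P_k'/d\mathbb P_0)^2\le(1+\delta^2)^{2T}\le e^{\ell/50}.$$
Since $\ell\le2+\log_2x$, Cauchy–Schwarz gives
$$\mathbb P_k'(E)\le e^{\ell/100}\sqrt{2/(3x)}\le e^{0.02}\sqrt{2/3}<0.8331.$$

Draw the rewards of arm $k$ from a stack, in the order of play. The event $E$ depends on this stack only through its first $\lfloor n_0\rfloor$ entries. All other variables have the same law under $\mathbb P_k$ and $\mathbb P_k'$. Each entry contributes at most $4\Delta^2$ to the relative entropy, so Pinsker's inequality gives
$$\mathbb P_k(E)\le\mathbb P_k'(E)+\sqrt{2n_0\Delta^2}\le0.8331+\sqrt3/20<0.92.$$
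Each reward is independent of the past, and $n_0\le3T/4$. The regret under $\mathbb P_k$ is therefore at least $0.08\,\Delta T/4=\Delta T/50$. This proves (16).

**Step 4: The minimum in (2).** Let $m$ be the least index with $M_m\le\sqrt{mT}$. It exists because $M_K=0$. If $m=1$, then (16) gives $\mathfrak R_T^*\ge cM_1$. If $m>1$, then (16) at $m-1$ gives $\mathfrak R_T^*\ge c\sqrt{(m-1)T}$, while
$$\sqrt{(m-1)T}+M_m\le(1+\sqrt2)\sqrt{(m-1)T}.$$
In both cases, $\mathfrak R_T^*$ is at least a constant times the minimum in (2).

**Step 5: The first term of (2).** Repeat Step 3 with $W\equiv0$, no signs, $m=K-1$ and $\Delta=\frac1{20}\sqrt{m/T}$. It gives Bernoulli arms with regret at least $\sqrt{(K-1)T}/1000$. Multiplying their rewards by $\sigma$ puts them in $\mathcal C(\sigma,\varphi)$, so $\mathfrak R_T^*\ge c\sigma\sqrt{KT}$. Together with Step 4, this proves the theorem. ∎
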